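# How Much Internal Covariate Shift Can a Smooth Landscape Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santurkar, Tsipras, Ilyas and Mądry attribute the success of batch normalization (BatchNorm) to a smoother loss landscape. They also observe that it can increase internal covariate shift (ICS), the change in a layer's gradient when the layers feeding it are updated. For every feed-forward architecture, we determine up to universal constants the largest ICS per unit of smoothness and step length. With $k$ layers, this factor is $O(\log k)$ at bounded treewidth and can be as large as $\Theta(\sqrt k)$. On a square grid it is $\Theta(k^{1/4})$, although quadratic losses give only $O(\log^2k)$. The same factor is the worst-case slowdown of ICS-corrected gradient descent with the best constant learning rates on smooth non-convex losses. When smoothness is measured locally, suitably constructed linear networks with BatchNorm and square loss approach the worst case. On one family of depth-three architectures they reach $\Omega(\sqrt k)$, while all unnormalized linear networks with square loss stay at $O(\log k)$.

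## 1 Introduction

BatchNorm was designed to reduce internal covariate shift [2]. Santurkar et al. [1] tested this explanation by giving ICS an operational meaning: compare the gradient of a layer before and after the preceding layers take their step. In their experiments BatchNorm often made this shift larger, most visibly in deep linear networks. They then argued, through measurements and theorems, that its real benefit is a smoother landscape.

These two findings are in tension. A loss is smooth when its gradient changes slowly, and their ICS is itself a change in the gradient. One might therefore expect a strong enough smoothing theorem to control ICS as well, which would largely merge the two explanations.

We find the limit of this line of improvement. We grant a bound on the smoothness in every direction of weight space, which is much more than the single-layer estimates of [1] provide. We then ask how much ICS can remain.

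**Our Contributions.** The answer depends on how the layers are wired. For every architecture, we give a combinatorial formula that equals the worst-case ICS, per unit of smoothness and step length, up to universal constants. The formula is logarithmic in the number of layers for a chain, as classical inequalities suggest. It is *polynomial* for a grid, where every quadratic loss has only polylogarithmic ICS. The lower bound persists for convex losses whose gradient is exactly constant along the descent direction.

We next consider the gradient method that corrects each layer's gradient for this shift. On smooth non-convex losses, with the best constant learning rates, its worst-case iteration count exceeds that of gradient descent by the same factor.

Finally, we show that BatchNorm does not exclude these examples. With suitable weights, targets and a wide read-out, a linear network with BatchNorm and square loss imitates any smooth loss with two parameters per layer, on a full-dimensional ball of weights. This yields an exponential gap between the worst-case ICS of linear networks with and without BatchNorm, each measured against its own local smoothness and step length.

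Section 2 defines ICS for general architectures, and Section 3 introduces the networks. Section 4 states the results. Sections 5 and 6 discuss earlier work and conclude. All proofs are in Appendix A.

## 2 Smoothness and internal covariate shift

An *architecture* $\mathcal A$ is a directed acyclic graph on layers $[k]=\{1,\dots,k\}$ with at least one edge. Let $A_i$ be the set of ancestors of layer $i$, excluding $i$ itself. These are the layers that can change its input.

Parameters are written $W=(W_1,\dots,W_k)$, with Euclidean norms. For a displacement $v$, the vector $v_A$ agrees with $v$ on the layers in $A$ and is zero elsewhere. A loss is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

**Definition 2.1.** For a loss $\mathcal L$, a point $W$ and a learning rate $\eta>0$, put
$$G=\nabla\mathcal L(W),\qquad G_i'=\nabla_i\mathcal L(W-\eta G_{A_i}),\qquad \mathrm{ICS}=\Big(\sum_i\|G_i-G_i'\|^2\Big)^{1/2}.$$
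The *shift factor* $\tau(\mathcal A)$ is the supremum of $\mathrm{ICS}/(\eta\beta\|G\|)$ over all layer dimensions, all $\eta,\beta>0$, all $\beta$-smooth losses and all $W$ with $G\ne0$.

On a chain, $\|G_i-G_i'\|$ is the quantity of [1, Definition 2.1]. In a branching network we read "preceding" as "ancestor", because ICS concerns changes to a layer's input. One could instead fix a topological order and update every earlier layer. That gives the chain again, but it counts updates that cannot affect the input of layer $i$.

### 2.1 Does smoothness keep the shift small?

Each layer satisfies $\|G_i-G_i'\|\le\eta\beta\|G\|$, so $\tau\le\sqrt k$. This estimate looks wasteful, since it spends the whole change of the gradient on every layer. However, the layers evaluate the gradient at *different points*. If these points are far apart, a smooth loss can treat each of them separately.

Here is an architecture in which they are far apart. A Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the subsets of $[n]$. Greedy selection starting from $\emptyset$ therefore gives $N=\lceil e^{n/8}\rceil-1$ sets at distance at least $n/4$ from each other and from $\emptyset$.

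For $n\ge2$, the *two-level architecture* $\mathcal T_n$ has $n$ source layers and $N$ heads. Each head reads one of these sets of sources. With $k=n+N$, we have $n=O(\log k)$ and $N=\Omega(k)$. We will see that $\tau(\mathcal T_n)=\Theta(\sqrt k)$.

### 2.2 Does correcting the shift help?

Definition 2.1 suggests a direct remedy: let each layer wait for its ancestors. Given learning rates $\eta_1,\dots,\eta_k>0$, *corrected gradient descent* computes
$$v_i=-\eta_i\nabla_i\mathcal L(W^t+v_{A_i})\quad\text{in topological order},\qquad W^{t+1}=W^t+v. \tag{1}$$
The danger is that the shift can cancel the gradient. A layer may have a large gradient at $W^t$, a zero gradient at the moment it is updated, and the same large gradient again at $W^{t+1}$. Our lower bound makes this happen at every step, to one parameter in each affected layer.

## 3 Is a BatchNorm loss better than an arbitrary smooth loss?

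A worst case over all smooth losses might be irrelevant to BatchNorm. We therefore also study the model in which [1] saw the largest effect, linear networks with square loss.

A *linear network on $\mathcal A$* has an input batch $X$ with $m$ columns. Layer $i$ multiplies the stacked outputs of its parents, or $X$ if it is a source, by a matrix $W_i$. One extra read-out layer has the sinks of $\mathcal A$ as its parents and produces $Z$. The loss is $\|Z-Y\|_F^2/(2m)$.

In a *BatchNorm network*, every row of every such product, including the read-out, is standardized to mean zero and variance one. As in the analysis of [1], there is no stabilizing constant and the scale and shift are fixed, here to $1$ and $0$. All weights are trainable.

These losses need not be globally smooth, so we use the *local ratio*
$$\kappa=\frac{\mathrm{ICS}}{\eta\,\beta_{\rm loc}\|G\|}.$$
Here ICS includes the read-out, and $\beta_{\rm loc}$ is the Lipschitz constant of $\nabla\mathcal L$ on the closed ball of radius $\eta\|G\|$ around $W$. We consider $\kappa$ only when its denominator is defined, finite and positive.

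Two features of BatchNorm will matter. First, scaling up a row of weights leaves the output unchanged while making the loss insensitive to that row. Second, standardization within a plane computes the sigmoid $t/\sqrt{1+t^2}$. Together they let us prescribe the landscape.

## 4 Theoretical Analysis

### 4.1 Setup

Let $p$ and $q$ be probability vectors on $[k]$. We think of $p$ as the distribution of the squared step over the layers, and of $q$ as the distribution of the squared shift. Define
$$\rho_p(i,j)=\sqrt{p(A_i\triangle A_j)}\le1 .$$
For a unit step, this is the distance between the points at which layers $i$ and $j$ evaluate their gradients. Let
$$E_{p,q}(r)=\min_{\mathcal C}\sum_{C\in\mathcal C}\sqrt{q(C)},\qquad \Lambda(\mathcal A)=\sup_{p,q}\int_0^1E_{p,q}(r)\,dr,$$
where $\mathcal C$ ranges over partitions of $[k]$ into parts of $\rho_p$-diameter at most $r$.

The function $E_{p,q}$ is non-increasing, and $E_{p,q}(1)=1$. By Cauchy–Schwarz, $E_{p,q}(r)\le\sqrt{|\mathcal C|}$ for each such partition.

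### 4.2 Theoretical Results

Our first result reduces the worst-case shift to the wiring.

**Theorem 4.1 (The shift factor of an architecture).** For every architecture,
$$\tfrac1{13}\Lambda(\mathcal A)\le\tau(\mathcal A)\le6\Lambda(\mathcal A).$$

We evaluate this formula on three families. The *grid* with sides $n_1,\dots,n_D\ge2$ has layers $[n_1]\times\dots\times[n_D]$, and its edges increase one coordinate by one. Grid-like wirings occur in multi-scale networks [23]. Treewidth refers to the underlying undirected graph.

**Theorem 4.2 (Logarithmic and polynomial shift).**

(a) An architecture of treewidth $\omega$ has $\tau\le6+16\cdot2^\omega\ln k$.

(b) A grid has
$$\tau=\Theta_D\Big(\int_0^1\prod_{j=1}^D\min\{\sqrt{n_j},1/r\}\,dr\Big).$$
In contrast, every quadratic $\beta$-smooth loss on the grid satisfies
$$\mathrm{ICS}\le\Big(1+\prod_j(1+\lceil\log_2n_j\rceil)\Big)\eta\beta\|G\|.$$

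(c) The two-level architecture has $\sqrt{N/8}\le\tau(\mathcal T_n)\le\sqrt k$.

Evaluating the integral in (b) gives the following rates.

| Architecture | Shift factor $\tau$ | Quadratic losses |
|---|---|---|
| Chain | $\Theta(\log k)$ | $O(\log k)$ |
| $w\times n$ grid, $2\le w\le n$ | $\Theta(\sqrt w\log(2n/w))$ | $O(\log w\log n)$ |
| Square grid | $\Theta(k^{1/4})$ | $O(\log^2k)$ |
| Equal sides, fixed $D\ge2$ | $\Theta(k^{1/2-1/(2D)})$ | $O(\log^Dk)$ |

Thus replacing the loss by its second-order expansion can underestimate the worst case exponentially. Also, $\mathcal T_n$ has treewidth at most $n$, so the dependence on $\omega$ in (a) must be exponential.

Robertson and Seymour [21] proved that a minor-closed family omitting some planar graph has bounded treewidth. Every other minor-closed family contains all square grids. Parts (a) and (b) therefore give a dichotomy.

**Corollary 4.3 (No intermediate growth).** Fix a minor-closed family of graphs. Among architectures with at most $k$ layers and underlying graph in the family, the largest shift factor is $O(\log k)$ if the family omits a planar graph, and $\Omega(k^{1/4})$ otherwise.

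The "effective" smoothness measured in [1] is the variation of the gradient along the descent direction. One might hope that making this quantity very small would reduce ICS further. It gains at most a constant factor.

**Theorem 4.4 (Perfectly predictive gradients do not help).** For every architecture and all $\eta,\beta>0$, there are a convex $\beta$-smooth loss and a point $W$ with $G\neq0$ such that
$$\nabla\mathcal L(W-tG)=G\ \text{ for all }t\in\mathbb R,\qquad \mathrm{ICS}\ge\tfrac14\tau\eta\beta\|G\|.$$

We now turn to training. Consider $\beta$-smooth, possibly non-convex losses with $\mathcal L(W^0)-\inf\mathcal L\le\Delta$. On this class, ordinary gradient descent with rate $1/\beta$ guarantees $\min_{t<T}\|\nabla\mathcal L(W^t)\|^2\le2\beta\Delta/T$, whatever the architecture.

**Theorem 4.5 (The price of correcting the shift).** Fix an architecture, $\beta,\Delta>0$ and $T\ge1$. With $\eta_i=1/(4\tau\beta)$, method (1) satisfies, on every loss in this class,
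$$\min_{t<T}\|\nabla\mathcal L(W^t)\|^2\le\frac{10\tau\beta\Delta}{T}.$$
Conversely, for every choice of constant rates $\eta_1,\dots,\eta_k>0$, there is a loss in this class on which
$$\min_{t<T}\|\nabla\mathcal L(W^t)\|^2\ge\frac{\tau\beta\Delta}{T+2\tau}.$$

On a square grid, method (1) therefore needs $\Theta(k^{1/4})$ times as many iterations as gradient descent to guarantee a small gradient. This gives worst-case support to the view of [1] that less ICS need not mean faster optimization.

It remains to place these landscapes inside BatchNorm networks. Fix any batch $X\in\mathbb R^{2\times m}$ with centered rows and $XX^\top=mI$. Such a batch exists for every $m\ge3$.

**Theorem 4.6 (BatchNorm imitates smooth landscapes).** Fix an architecture, a $\beta$-smooth function $f$ with two parameters per layer, a radius $r_0>0$ and $\delta>0$. There are a BatchNorm network on $X$, targets linear in $X$, weights $W^*$, a constant $c$ and a linear map $\Pi$ with the following properties.

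The rows of $\Pi$ are orthonormal, and the two coordinates $(\Pi V)_i$ depend only on $V_i$. On the ball $\|V\|\le r_0$, the loss $\mathcal L(W^*+V)$ is $(\beta+\delta)$-smooth, and
$$|\mathcal L(W^*+V)-c-f(\Pi V)|\le\delta,\qquad\|\nabla\mathcal L(W^*+V)-\Pi^\top\nabla f(\Pi V)\|\le\delta .$$

All of our hard losses have two parameters per layer, so this theorem applies to them. In particular, it settles the worst-case local ratio.

**Theorem 4.7 (ICS with and without BatchNorm).**

(a) For every architecture, the supremum of $\kappa$ over BatchNorm networks, weights and learning rates lies between $\tau$ and $\sqrt{\tau^2+1}$. On $\mathcal T_n$ it is $\Theta(\sqrt k)$.

(b) Every unnormalized linear network on $\mathcal T_n$ has $\kappa\le n=O(\log k)$, for all widths, data, targets, weights and learning rates.

This compares each network with its own smoothness and step length. It does not assert that inserting BatchNorm at fixed weights increases the absolute ICS.

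## 5 Related work

Several works limit the smoothing account of [1] through the size of derivatives. Yang et al. [18] derive gradient explosion at infinite width. Meterez et al. [19] avoid it in linear networks with orthogonal weights and batch size equal to width. Soleymani et al. [20] construct normalized networks whose Lipschitz constants are exponential in depth. Our question is complementary, since we divide by the smoothness and ask what remains.

On a chain, method (1) is cyclic block gradient descent. The estimate $\tau\le\sqrt k$ underlies the analysis of Beck and Tetruashvili [3]. For quadratics, triangular truncation [6] gives the logarithmic bounds of Oswald [5] and of Sun and Hong [4], and Oswald shows that the logarithm is necessary. The dyadic Rademacher–Menshov argument needs only increment bounds [7]. We therefore regard the chain row of our table as classical in substance. Zhu et al. [8] compare simultaneous and sequential updates through a small-step curvature expansion. We know of no earlier matching bounds for general architectures, or of the resulting gap between quadratic and smooth losses.

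For fixed $p$, the problem in Lemma A.2 is a form of maximal inequality for processes with bounded second-moment increments. Majorizing-measure criteria for such problems are due to Talagrand [9] and Bednorz [10, 11], including necessity for roots of metrics. Theorem 4.1 applies this circle of ideas to ICS, with a direct proof in terms of partitions. Its sum over scales follows Assouad [12]. The interpolation fact we use is known [13, 14], and the marking argument for treewidth is standard [22].

Czarnecki et al. [16] use universal approximation to find arbitrary patterns in low-dimensional slices of loss surfaces. A slice does not bound the smoothness, so Theorem 4.6 must also control every transverse direction. It does so through scale invariance, whose effect on learning rates is studied in [17].

## 6 Conclusions

A smoothness bound controls ICS up to the factor $\tau(\mathcal A)$ and no better, even for linear BatchNorm networks. On chains and at bounded treewidth this factor is logarithmic, so a full smoothing theorem would nearly be a theorem about ICS. On grids it is polynomial, and so is the worst-case cost of the correction (1).

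These are worst-case results. Our networks use a wide read-out and rows of very different norms, and we make no claim about random initialization. The training lower bound covers constant layerwise learning rates. Whether schedules can beat it remains open.

## References

[1] S. Santurkar, D. Tsipras, A. Ilyas, A. Mądry. How does batch normalization help optimization? NeurIPS, 2018.

[2] S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[3] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. SIAM J. Optim., 2013.

[4] R. Sun, M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. NIPS, 2015.

[5] P. Oswald. On the convergence rate of SOR: a worst case estimate. Computing, 1994.

[6] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.

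[7] F. Móricz. Moment inequalities and the strong laws of large numbers. Z. Wahrsch. Verw. Gebiete, 1976.

[8] S. Zhu, J. Zeng, Z. Kou, Y. Tong, Y. Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.

[9] M. Talagrand. Sample boundedness of stochastic processes under increment conditions. Ann. Probab., 1990.

[10] W. Bednorz. Majorizing measures on metric spaces. C. R. Math., 2010.

[11] W. Bednorz. The complete characterization of a.s. convergence of orthogonal series. Ann. Probab., 2013.

[12] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France, 1983.

[13] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim., 2017.

[14] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[15] K. Hornik. Approximation capabilities of multilayer feedforward networks. Neural Networks, 1991.

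[16] W. Czarnecki, S. Osindero, R. Pascanu, M. Jaderberg. A deep neural network's loss surface contains every low-dimensional pattern. Preprint, 2019.

[17] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

[18] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.

[19] A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, H. Daneshmand. Towards training without depth limits: batch normalization without gradient explosion. ICLR, 2024.

[20] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

[21] N. Robertson, P. Seymour. Graph minors V: excluding a planar graph. J. Combin. Theory B, 1986.

[22] F. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. FOCS, 2012.

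[23] S. Saxena, J. Verbeek. Convolutional neural fabrics. NIPS, 2016.

## A Proofs

### A.1 Useful facts and setup

Throughout, $o$ is a fixed source, so $A_o=\emptyset$. When each layer has two parameters $(a_i,b_i)$, we write $W=(a,b)\in\mathbb R^k\times\mathbb R^k$. We start with a special case of smooth interpolation [13, 14] and include its proof.

**Fact A.1 (Interpolation).** Suppose finitely many triples $(x_j,g_j,f_j)$ satisfy
$$\|g_i-g_j\|\le\|x_i-x_j\|,\qquad f_i-f_j=\tfrac12\langle g_i+g_j,x_i-x_j\rangle .$$
Then some $1$-smooth $f$ has $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$ for all $j$, and satisfies $f\ge f_*:=\min_j(f_j-\frac12\|g_j\|^2)$.

*Proof.* Put $y_j=g_j+x_j$ and
$$U_j(x)=f_j+\langle g_j,x-x_j\rangle+\tfrac12\|x-x_j\|^2+\tfrac12\|x\|^2 .$$
Its convex conjugate is $U_j^*(y)=\langle y,x_j\rangle-U_j(x_j)+\frac14\|y-y_j\|^2$. The function $\max_jU_j^*$ is $\frac12$-strongly convex, so its conjugate $\Phi$ is convex and $2$-smooth. By cocoercivity of $\nabla\Phi$, the function $f=\Phi-\frac12\|\cdot\|^2$ is $1$-smooth.

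The hypotheses give
$$U_i^*(y_i)-U_j^*(y_i)=\tfrac14\big(\|x_i-x_j\|^2-\|g_i-g_j\|^2\big)\ge0 .$$
Hence $x_i=\nabla U_i^*(y_i)$ is a subgradient of the maximum at $y_i$. It follows that $\nabla\Phi(x_i)=y_i$ and $\Phi(x_i)=U_i(x_i)$, as required. Finally, $U_j\ge f_*+\frac12\|\cdot\|^2$ for all $j$, and conjugating twice gives the same bound for $\Phi$. ∎

Call $g_1,\dots,g_k\in\mathbb R^k$ *$p$-admissible* if $g_o=0$ and $\|g_i-g_j\|\le\rho_p(i,j)$ for all $i,j$. In particular $\|g_i\|\le1$.

**Lemma A.2 (A finite-dimensional form).** We have
$$\tau=\max_{p}\ \max_{g\ p\text{-admissible}}\Big(\sum_ig_i(i)^2\Big)^{1/2}\ge1 .$$
Moreover, if $\mathcal L$ is $\beta$-smooth on the ball of radius $\|v\|$ around $W$, then
$$\sum_i\|\nabla_i\mathcal L(W+v_{A_i})-\nabla_i\mathcal L(W)\|^2\le\tau^2\beta^2\|v\|^2. \tag{2}$$

*Proof.* Denote the maximum, which exists by compactness, by $\tau'$. Given $v\ne0$, let $p_l=\|v_l\|^2/\|v\|^2$ and $F_i=\nabla\mathcal L(W+v_{A_i})-\nabla\mathcal L(W)$. Choose a unit vector $\nu_i$ supported in layer $i$ such that $\langle\nu_i,F_i\rangle$ is the norm of the $i$th block of $F_i$.

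The $\nu_i$ are orthonormal, and $\|v_{A_i}-v_{A_j}\|=\rho_p(i,j)\|v\|$. So $g_i(l)=\langle\nu_l,F_i\rangle/(\beta\|v\|)$ is $p$-admissible. This proves (2) with $\tau'$ in place of $\tau$, and hence $\tau\le\tau'$.

Conversely, take a maximizer $(p,g)$ and let $u_l=\sqrt{p_l}$. Apply Fact A.1 to the points $(u_{A_i},0)$, with values $0$ and gradients $(0,g_i)$. At the origin, the $1$-smooth loss $f(a,b)-\langle u,a\rangle$ has $G=(-u,0)$. With $\eta=1$ we get $G_i'-G_i=(0,g_i(i))$, so its ratio is $\tau'$.

For an edge $l\to i$, take $p$ concentrated at $l$. Let $g_j$ be the $i$th basis vector if $l\in A_j$, and zero otherwise. This shows $\tau\ge1$. ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** Take a maximizer $(p,g)$ in Lemma A.2 and put $q_i=g_i(i)^2/\tau^2$. Then $\tau=\sum_i\sqrt{q_i}\,|g_i(i)|$. Write $E=E_{p,q}$.

Choose $S$ so that $2^{-S}$ is below every positive value of $\rho_p$. For $0\le s\le S$, let $\mathcal C_s$ attain $E(2^{-s})$, with $\mathcal C_0=\{[k]\}$. Discard parts of zero $q$-mass. For each remaining part $C$, let $g_C=g_j$ for some fixed $j\in C$.

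These partitions need not be nested, so we link them at random. Independently for each $s\geq1$ and $C\in\mathcal C_s$, choose a parent $C'\in\mathcal C_{s-1}$ with probability $q(C\cap C')/q(C)$. A part meets its parent, so $\|g_C-g_{C'}\|\le3\cdot2^{-s}$.

Each $i$ with $q_i>0$ starts in its part $C\in\mathcal C_S$, where $g_i=g_C$, and follows parents to $[k]$. Let $Q_s(C)$ be the $q$-mass of the layers whose path visits $C$ at level $s$. Downward induction on $s$ gives $\mathbb E\,Q_s(C)=q(C)$.

Telescope $g_i(i)$ along its path, and apply Cauchy–Schwarz to the layers sharing each link. This gives
$$\tau\le\|g_{[k]}\|+\sum_{s=1}^S\sum_{C\in\mathcal C_s}3\cdot2^{-s}\sqrt{Q_s(C)} .$$
Taking expectations and using concavity of the square root,
$$\tau\le1+3\sum_{s\ge1}2^{-s}E(2^{-s})\le1+6\int_0^{1/2}E(r)\,dr\le6\int_0^1E(r)\,dr .$$

**Lower bound.** Fix $p,q$ and write $E=E_{p,q}$. The key point is that the *square* $d=\rho_p^2$ satisfies the triangle inequality.

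First consider one scale $s\ge1$, and let $B_i=\{j:d(i,j)\le4^{-s}\}$. We claim that there are weights $w^s_l\ge0$ with
$$\sum_{l\in B_j}(w_l^s)^2\le1\ \text{ for all }j,\qquad\sum_l\sqrt{q_l}\,w_l^s\ge E(2^{1-s}). \tag{3}$$

Let $\mu$ minimize $\sum_{l:q_l>0}q_l/\mu(B_l)$ over probability vectors, and call the minimum $M$. The derivative toward the point mass at $j$ is non-negative, so
$$\sum_{l\in B_j,\ q_l>0}\frac{q_l}{\mu(B_l)^2}\le M.$$
Put $w_l^s=\sqrt{q_l}/(\mu(B_l)\sqrt M)$ when $q_l>0$, and $w_l^s=0$ otherwise. The first part of (3) holds, and $\sum_l\sqrt{q_l}\,w^s_l=\sqrt M$.

To bound $M$ from below, scan the layers in decreasing order of $\mu(B_i)$. Make $i$ a center if $B_i$ is disjoint from the balls of all earlier centers. Otherwise assign it to an earlier center whose ball meets $B_i$.

The part $C_c$ of a center $c$, which includes $c$, has $d$-diameter at most $4^{1-s}$. Its $\rho_p$-diameter is therefore at most $2^{1-s}$. Its members satisfy $\mu(B_i)\le\mu(B_c)$. Summing over parts of positive $q$-mass,
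$$E(2^{1-s})^2\le\Big(\sum_c\frac{q(C_c)}{\mu(B_c)}\Big)\Big(\sum_c\mu(B_c)\Big)\le M.$$
This proves (3).

Now combine the scales. Define
$$h_j^s(l)=2^{-s}w_l^s\big(1-4^sd(j,l)\big)_+,\qquad h_j=\sum_{s\ge1}h_j^s .$$
By (3), $\|h_j^s\|\le2^{-s}$, so $\|h_j\|\le1$. The vector $h_i^s-h_j^s$ is supported in $B_i\cup B_j$. With $\rho=\rho_p(i,j)$, the triangle inequality for $d$ gives
$$\|h_i^s-h_j^s\|\le\sqrt2\min\{2^{-s},2^s\rho^2\}.$$
Summing the two geometric series yields $\|h_i-h_j\|\le4\sqrt2\rho\le6\rho$. Thus $(h_j-h_o)/6$ is $p$-admissible, and
$$6\tau\ge\sum_l\sqrt{q_l}\,\big(h_l(l)-h_o(l)\big)\ge\sum_{s\ge1}2^{-s}E(2^{1-s})-1\ge\frac12\int_0^1E(r)\,dr-\frac12 .$$
The last step uses $E(1)=1$ and $\int_0^1E\le\sum_{s\ge1}2^{-s}E(2^{-s})$. Hence $\Lambda\le12\tau+1\le13\tau$. ∎

### A.3 Proof of Theorem 4.2

**(a)** Fix $p$ and $r\in(0,1]$. Take a rooted tree decomposition with bags of size at most $\omega+1$ and at most two children per node. Place the mass $p_i$ at the topmost bag containing $i$.

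Repeatedly mark a lowest node whose remaining subtree has mass above $r^2$, and set that subtree aside. This marks at most $r^{-2}$ nodes. In the original tree, also mark the root and all least common ancestors of marked nodes. There are now at most $3r^{-2}$ marks. Removing them leaves at most $6r^{-2}$ components. Each has mass at most $r^2$ and is adjacent to at most two marked nodes.

Make every layer that occurs in a marked bag a singleton part. For a component, let $K$ be the set of the other layers occurring in its bags. Then $p(K)\le r^2$. The set $\partial K$ of outside neighbors of $K$ lies in the adjacent marked bags, so $|\partial K|\le2\omega+2$.

Every path from outside $K$ to $i\in K$ passes through $\partial K$. Therefore
$$A_i\setminus K=\bigcup_{j\in A_i\cap\partial K}(A_j\cup\{j\})\setminus K .$$
Split $K$ according to $A_i\cap\partial K$. Within a class the ancestor sets differ only inside $K$, so the class has diameter at most $r$.

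The total number of parts is at most $3r^{-2}(\omega+1+2\cdot4^{\omega+1})\le27\cdot4^\omega r^{-2}$. Hence $E_{p,q}(r)\le\min\{\sqrt k,\sqrt{27}\,2^\omega/r\}$. Splitting the integral at $k^{-1/2}$ gives $\Lambda\le1+\frac12\sqrt{27}\,2^\omega\ln k$, and Theorem 4.1 applies.

**(b), upper bound.** Fix $p$ and $r$. Cut axis $j$ greedily into intervals, each either a singleton or of marginal $p$-mass at most $r^2/D$. Two consecutive intervals have total mass above $r^2/D$. So there are at most $\min\{n_j,3D/r^2\}$ intervals.

Let $x\neq y$ lie in the same product of intervals, and let $z\in A_x\triangle A_y$. For some $j$ with $x_j\ne y_j$, the coordinate $z_j$ lies weakly between $x_j$ and $y_j$. Thus $z_j$ belongs to a non-singleton side of this box. It follows that $p(A_x\triangle A_y)\le r^2$. Counting boxes gives
$$E_{p,q}(r)\le(3D)^{D/2}\prod_j\min\{\sqrt{n_j},1/r\}.$$

**(b), lower bound.** Let $p$ be uniform. Let $q$ be uniform on $\{x:x_j>n_j/2\text{ for all }j\}$, which has at least $2^{-D}k$ points. For $x,y$ in this set and every $j$, we claim that
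$$\rho_p(x,y)^2\ge2^{-D}|x_j-y_j|/n_j .$$
This is immediate for $D=1$. For $D\ge2$ and $x_j<y_j$, the set $\{z\le y:z_j>x_j\}$ has $(y_j-x_j)\prod_{l\ne j}y_l\ge2$ points. All of them except $y$, hence at least half, lie in $A_y\setminus A_x$. The claim follows.

A part $C$ of diameter at most $r$ therefore has $q(C)\le2^D\prod_j(1/n_j+2^Dr^2)$. Since $\sum_C\sqrt{q(C)}\ge(\max_Cq(C))^{-1/2}$, we obtain
$$E_{p,q}(r)\ge c_D\prod_j\min\{\sqrt{n_j},1/r\}$$
for a constant $c_D>0$. Theorem 4.1 gives the stated order.

**(b), quadratic losses.** If the Hessian is $H$, then $G-G'=\eta H'G$. Here $H'$ keeps the blocks $H_{xy}$ with $y\in A_x$ and sets the others to zero.

For any block matrix, consider keeping the blocks with $y_j\le x_j$. Dyadic splitting of axis $j$ writes the result as the part with $y_j=x_j$ plus $\lceil\log_2n_j\rceil$ further matrices. Each of these is a direct sum of submatrices of the original. So the operator norm grows by a factor of at most $1+\lceil\log_2n_j\rceil$. To obtain $H'$, do this on every axis and subtract the block diagonal of $H$, whose norm is at most $\beta$.

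**(c)** Let $p$ be uniform on the sources. Each head is at $\rho_p$-distance at least $1/2$ from every other layer. Take $g_i=0$ for sources, and let $g_i$ be the $i$th basis vector divided by $\sqrt8$ for heads. This family is admissible, so $\tau\ge\sqrt{N/8}$. The upper bound was noted in Section 2.1. ∎

### A.4 Proofs of Theorems 4.4 and 4.5

Both proofs use an extremal configuration that can be repeated along the direction of the step.

**Lemma A.3.** There are a unit vector $u\in\mathbb R^k$ and vectors $h_i\in\mathbb R^k$ with $h_o=0$, $\|h_i\|\le\frac12$ and $\sum_ih_i(i)^2=\tau^2/4$, such that
$$\|h_i-h_j\|\le\|u_{A_i}-u_{A_j}+tu\|\qquad\text{for all }i,j\text{ and }t\in\mathbb R .$$

*Proof.* Take a maximizer $(p,g)$ in Lemma A.2 and a sink $z$. Put $h_i=g_i/2$, $u_z=\sqrt{(1+p_z)/2}$, and $u_l=\sqrt{p_l/2}$ for $l\ne z$.

The sink lies in no ancestor set. So $x=u_{A_i}-u_{A_j}$ satisfies $\|x\|^2=\rho_p(i,j)^2/2$ and $\langle x,u\rangle^2\le\|x\|^2/2$. The distance from $x$ to $\mathbb Ru$ is therefore at least $\rho_p(i,j)/2$. ∎

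*Proof of Theorem 4.4.* Let $P$ be the orthogonal projection with kernel $\mathbb R(u,0)$. By Lemma A.3, Fact A.1 applies to the points $P(u_{A_i},0)$ with values $0$ and gradients $(0,h_i)$. Call the resulting function $f$, and set
$$\mathcal L(W)=\frac\beta2\Big(f(PW)+\frac12\|PW\|^2\Big)-\frac{\langle u,a\rangle}\eta .$$
Since $f+\frac12\|\cdot\|^2$ is convex and $2$-smooth, $\mathcal L$ is convex and $\beta$-smooth. Its gradient equals $G=(-u/\eta,0)$ on the whole line $\mathbb R(u,0)$.

At $W=0$, the $b_i$-coordinate of $G_i'-G_i$ is $\beta h_i(i)/2$. Hence $\mathrm{ICS}\ge\beta\tau/4$, while $\eta\|G\|=1$. ∎

*Proof of Theorem 4.5.* For the upper bound, (1) and (2) give $\|G+4\tau\beta v\|\le\tau\beta\|v\|$, where $G=\nabla\mathcal L(W^t)$. So $\|G\|\le5\tau\beta\|v\|$ and $\langle G,v\rangle\le-3\tau\beta\|v\|^2$. Smoothness and $\tau\ge1$ yield
$$\mathcal L(W^t)-\mathcal L(W^{t+1})\ge\tfrac52\tau\beta\|v\|^2\ge\frac{\|G\|^2}{10\tau\beta}.$$
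Summing over $t<T$ proves the claim.

For the lower bound, take $u,h$ from Lemma A.3. Put $\alpha_i=u_i/(\beta\eta_i)$ and $\xi_i=h_i(i)$. For $0\le t<T$ and $i\in[k]$, prescribe
$$x_{t,i}=(tu+u_{A_i},0),\qquad f(x_{t,i})=-\langle\alpha,tu+u_{A_i}\rangle,\qquad\nabla f(x_{t,i})=(-\alpha,h_i-\xi).$$
The inequality in Fact A.1 follows from Lemma A.3. The equality holds because all points have $b=0$. So a $1$-smooth $f$ with these data exists.

Run (1) on $f$ from the origin with rates $\beta\eta_i$. By induction, layer $i$ evaluates its gradient in step $t$ at $x_{t,i}$. There it sees $(-\alpha_i,0)$, so it moves by $(u_i,0)$. The iterates are thus $(tu,0)=x_{t,o}$ for $t<T$, and each has squared gradient norm
$$\Gamma^2=\|\alpha\|^2+\tau^2/4\ge\tau\|\alpha\| .$$

We have $\|h_i-\xi\|\le\frac12+\frac\tau2\le\tau$. The lower bound in Fact A.1 therefore gives
$$f(0)-\inf f\le T\|\alpha\|+\tfrac12(\|\alpha\|^2+\tau^2)\le\Gamma^2(T/\tau+2).$$
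Set $\mathcal L(W)=\beta\lambda^2f(W/\lambda)$, where $\beta\lambda^2\Gamma^2(T/\tau+2)=\Delta$. This loss is in the required class. Its iterates with rates $\eta_i$ are $\lambda(tu,0)$, and their squared gradient norm is $\beta^2\lambda^2\Gamma^2=\tau\beta\Delta/(T+2\tau)$. ∎

### A.5 Proofs of Theorems 4.6 and 4.7

We use Hornik's approximation theorem [15]. If $\sigma\in C^2(\mathbb R)$ is bounded and non-constant, then finite sums $\sum_j\lambda_j\sigma(\theta_j+\langle c_j,w\rangle)$ approximate any $C^2$ function, together with its first two derivatives, uniformly on any compact set.

*Proof of Theorem 4.6.* Mollification preserves $\beta$-smoothness and approximates $f$ in $C^1$ on compact sets. By Hornik's theorem, it therefore suffices to approximate, in $C^2$ on the ball and up to an additive constant, the function $\psi(\Pi V)$, where
$$\psi(w)=\sum_j\lambda_j\sigma(\theta_j+\langle c_j,w\rangle),\qquad\sigma(t)=\frac t{\sqrt{1+t^2}},\qquad w\in\mathbb R^{2k}.$$

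Equip $\mathbb R^m$ with the inner product $x^\top y/m$. The rows $e_0,e_1$ of $X$ are then orthonormal. Every pre-activation lies in their span, on which BatchNorm is the map $y\mapsto y/\|y\|$.

*The network.* The weights $W^*$ depend on a small $\varepsilon>0$ and a large $R$. Layer $i\le k$ has three kinds of units.

- Two *reference* units copy $e_0$ and $e_1$ from a parent's reference units, or from $X$.
- Two *active* units correspond to the two coordinates of $w$ in layer $i$. We write $z_\ell$ for the output of the active unit of coordinate $\ell$.
- One *relay* unit for each active unit of each ancestor copies its output from a parent that carries it.

The row of a reference or relay unit has the entry $R$ at the copied input and zeros elsewhere.

Let $n_i\ge1$ be the number of reference copies of $e_1$ among the inputs of layer $i$, with $n_i=1$ for a source. An active row has the entry $\sqrt{n_i}/\varepsilon$ at one reference copy of $e_0$, and zeros elsewhere. For a perturbation $V$, define $w_\ell=(\Pi V)_\ell$ as $n_i^{-1/2}$ times the sum of the entries of $V$ in active row $\ell$ that multiply those $n_i$ copies of $e_1$. Then $\Pi$ has the stated form.

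Every $z_\ell$ is available to the read-out. Its $j$th row is $R$ times the row that forms
$$e_0+\theta_je_1+\sum_\ell c_{j\ell}\,\frac{z_\ell-e_0}\varepsilon . \tag{4}$$
Its target is $-\lambda_je_1$. Since each output row $Z_j$ has norm one, the loss equals
$$\tfrac12\sum_j(1+\lambda_j^2)+\sum_j\lambda_j\langle Z_j,e_1\rangle .$$

*Perturbing the active rows.* Write $V=(V^{\rm act},V^{\rm rest})$, and first take $V^{\rm rest}=0$. References and relays then copy exactly. Up to a positive factor, the pre-activation of active unit $\ell$ is
$$e_0+\varepsilon(w_\ell e_1+y_\ell).$$
Here $y_\ell$ is a combination of $e_0$ and earlier active outputs, with coefficients linear in $V^{\rm act}$.

By induction over the layers, $z_\ell$ is a $C^\infty$ function of $(V^{\rm act},\varepsilon)$ near $\{\|V^{\rm act}\|\le r_0\}\times\{0\}$, and it equals $e_0$ at $\varepsilon=0$. In particular, $y_\ell$ is parallel to $e_0$ at $\varepsilon=0$. The derivative of normalization at $e_0$ is the projection onto $e_1$. Hence $\partial_\varepsilon z_\ell=w_\ell e_1$ at $\varepsilon=0$.

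It follows that $(z_\ell-e_0)/\varepsilon\to w_\ell e_1$ in $C^2$ on the ball. So (4) converges in $C^2$ to $e_0+(\theta_j+\langle c_j,w\rangle)e_1$, whose norm is at least one. The loss therefore converges in $C^2$ to a constant plus $\psi(\Pi V)$. Fix $\varepsilon$ small enough.

*Perturbing all rows.* Let $\mathcal L_1(V^{\rm act},V^{\rm rest})$ be the perturbed loss when $R=1$. It is $C^\infty$ near $\{\|V^{\rm act}\|\le r_0\}\times\{0\}$, because no pre-activation vanishes there. Scale invariance gives
$$\mathcal L(W^*+V)=\mathcal L_1(V^{\rm act},V^{\rm rest}/R).$$
As $R\to\infty$, this converges to $\mathcal L_1(V^{\rm act},0)$ in $C^2$ on the full ball $\|V\|\le r_0$. Taking $R$ large completes the proof. ∎

*Proof of Theorem 4.7.* **(a)** Let $v=-\eta G$. By (2), the first $k$ layers contribute at most $\tau^2\beta_{\rm loc}^2\|v\|^2$ to $\mathrm{ICS}^2$. The read-out contributes at most $\beta_{\rm loc}^2\|v\|^2$. This proves the upper bound.

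For the lower bound, take the extremal loss from the proof of Lemma A.2. It is $1$-smooth, has a unit gradient at the origin, and has $\mathrm{ICS}=\tau$ for $\eta=1$. Apply Theorem 4.6 to it with $r_0=2$, and let $\delta\to0$.

We have $\Pi\Pi^\top=I$, and $\Pi$ commutes with restriction to a set of layers. So, for $i\le k$, the network's $G_i$ and $G_i'$ are within $O(\delta)$ of the isometric images of those of the extremal loss. Thus $\|G\|\to1$, $\beta_{\rm loc}\le1+\delta$ and $\liminf\mathrm{ICS}\ge\tau$. The claim for $\mathcal T_n$ follows from Theorem 4.2(c).

**(b)** Let $v=-\eta G$. For $t\in\mathbb R^n$, perturb only the sources and put
$$F(t)=\nabla\mathcal L\Big(W+\sum_{l=1}^nt_lv_{\{l\}}\Big)-\nabla\mathcal L(W).$$
Without normalization, the output is jointly linear in the source weights. So $F$ is a vector polynomial of degree at most two with $F(0)=0$. Its values on $\{0,1\}^n$ span a space $\mathcal V$ of dimension at most $n(n+1)/2$. Each of these values has norm at most $\beta_{\rm loc}\|v\|$.

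For each head $i$, choose a unit vector $\nu_i$ in its layer with $\|G_i'-G_i\|=\langle\nu_i,F(\mathbf 1_{A_i})\rangle$. Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Since the $\nu_i$ are orthonormal,
$$\sum_{\text{heads }i}\|G_i'-G_i\|^2\le\beta_{\rm loc}^2\|v\|^2\sum_i\|P_{\mathcal V}\nu_i\|^2\le\beta_{\rm loc}^2\|v\|^2\dim\mathcal V .$$
The sources have no shift, and the read-out adds at most $\beta_{\rm loc}^2\|v\|^2$. Hence $\kappa^2\le n(n+1)/2+1\le n^2$ for $n\ge2$. ∎
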